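# Tree-Based Contextual Learning with Corrupted Feedback: Near-Optimal Regret for Online Recommendation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Chen et al. bound the regret of tree-based contextual recommendation by $O(n^{\frac{d+1}{d+2}}(\ln n)^{\frac1{d+2}})$ when feedback is uncorrupted. Here $d=d_C+d_I>0$ is the context dimension plus the near-optimality dimension of the items. We keep their smoothness assumptions and bounded rewards, but let an adaptive adversary distort the mean rewards before each recommendation, by $Z$ in total, and alter the feedback after it, by $A$ in total. Our algorithm knows the horizon and the smoothness scales, but not $Z$, $A$ or $d_I$. Distortion adds only $O(Z)$ to the bound. Given an exploration budget $B$, attacks add $\tilde O(B+n(A/B)^\gamma)$, where $\gamma=\min\{1/d_I,(d_C+1)/d\}$. Lower bounds show that this trade-off is optimal in the worst case up to logarithmic factors. In particular, the attack exponent does not depend on the context dimension when $d_I\ge1$.

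**INDEX TERMS** Contextual online learning, tree-based recommendation, adversarial corruption, minimax regret.

## I. INTRODUCTION

### A. MOTIVATION

A job recommender learns from clicks, and clicks are unreliable in two ways. Some visits are atypical whatever is shown, as with crawlers or outdated profiles. Other feedback is targeted: a party sees which job was recommended and then falsifies the response. We call the first *distortion* and the second *attack*.

The main theorem of Chen et al. [1] states that their algorithm ETDC has regret

$$O\big(n^{\frac{d+1}{d+2}}(\ln n)^{\frac1{d+2}}\big),\qquad d=d_C+d_I,\tag{1}$$

with probability $1-n^{-2}$. It allows neither kind of error. The difficulty is that tree search saves effort by judging large clusters of items on few observations, so a few false observations can hide the best cluster. We determine how much unreliable feedback is compatible with (1), and what further robustness costs.

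### B. RELATED WORKS

**Uncorrupted feedback.** The exponent in (1) is optimal in the worst case [2]. Slivkins [3] replaces $d$ by the contextual zooming dimension. Without contexts, smoothness around an optimum is enough [4], [5], and finer instance-dependent bounds are available [6].

**Corrupted feedback.** For finitely many arms, corruption chosen before the action has an additive cost [7]–[9]. Running Exp3 [10] on a uniform grid transfers this to metric spaces, but the exponent then involves the full covering dimension. For linear rewards in dimension $p$ and a known attack budget, the regret is $\tilde O(p\sqrt n+pA)$ [11].

The closest work known to us is that of Kang, Hsieh and Lee [12], on context-free Lipschitz bandits with zooming dimension $z$.

- For a known budget $C$ of either kind, they obtain $\tilde O(n^{\frac{z+1}{z+2}}+C^{\frac1{z+1}}n^{\frac z{z+1}})$, and they prove this optimal for attacks.
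- For unknown distortion they obtain $\tilde O((1+Z^{\frac1{z+2}})n^{\frac{z+1}{z+2}})$. The corresponding lower bound is only $\Omega(Z)$.

### C. CONTRIBUTION

We propose a retesting tree algorithm, RETREE. Put

$$\gamma=\begin{cases}1/d_I,& d_I\ge1,\\ (d_C+1)/d,& d_I<1.\end{cases}\tag{2}$$

For rewards in $[0,1]$ and $d>0$, under assumptions implied by those of [1], we prove the following.

- **Distortion is additive.** Without attacks, the regret is (1) plus an absolute constant times $Z$. Moreover, $d$ can be replaced by a zooming exponent $z>0$ of the instance. Neither $Z$ nor $z$ is an input. For bounded rewards and $z>0$, this closes the polynomial gap in [12].
- **Attacks have a sharp trade-off.** An exploration budget $B$ limits their cost to $\tilde O(B+n(A/B)^\gamma)$ for every $A$. Up to logarithms, no algorithm with uncorrupted regret at most $B$ has a better worst-case guarantee.
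- **The minimax regret is determined up to logarithms.** For known $A$, unknown $Z$ and $1\le A,Z\le n$, it is
$$n^{\frac{d+1}{d+2}}+Z+n^{\frac1{1+\gamma}}A^{\frac\gamma{1+\gamma}}.$$
Substituting $d$ into the formula of [12] would predict $1/d$ in place of $\gamma$. In fact $\gamma>1/d$ whenever $d_C\ge1$.

The exponent for $Z=A=0$ is not new [3]. We also borrow several ideas. Random subsampling comes from [7], and retesting in growing windows comes from [8]. Our bids and debts resemble the decision auctions of [13]. Hiding a rarely tried arm is the lower-bound device of [11], [12]. The main new step is Lemma 3, which shows that the cost of an error shrinks geometrically as it passes down the context tree.

Section II gives the model. Section III describes and analyzes the algorithm. Section IV proves the lower bounds and compares guarantees, and Section V concludes.

## II. PROBLEM FORMULATION

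Let $f:\mathcal X\times\mathcal C\to[0,1]$ be the mean reward of an item for a user context. Write
$$f^*(c)=\sup_xf(x,c),\qquad \Delta(x,c)=f^*(c)-f(x,c),\qquad \epsilon_j=2^{-j}.$$

**User.** The recommender has nested partitions $\mathcal Q_0=\{\mathcal C\},\mathcal Q_1,\dots$ of the context space. Their members are called *cells*, and $M_j=|\mathcal Q_j|$.

**Assumption 1 (Similar users).** We have $M_j\le C_c2^{jd_C}$. If $c,c'$ lie in one cell of $\mathcal Q_j$, then $|f(x,c)-f(x,c')|\le\epsilon_j$ for all $x$.

It follows that $\Delta(x,\cdot)$ varies by at most $2\epsilon_j$ on such a cell.

**Item.** The recommender has a rooted tree in which each node $u$ has between $1$ and $b$ children and a representative item $x_u$.

**Assumption 2 (One good path).** For each $c$ there is a path $u_0(c),u_1(c),\dots$ from the root with $\Delta(x_{u_j(c)},c)\le\epsilon_j$.

**Assumption 3 (Near-optimality dimension).** For each $c$ and $j$, at most $C_I2^{jd_I}$ nodes of level $j$ satisfy $\Delta(x_u,c)\le30\epsilon_j$.

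These follow from the hypotheses of [1], with changed constants. The Lipschitz condition there gives Assumption 1 for dyadic cubes. For $j\ge1$, take as level $j$ the first depth $h$ at which the diameter bound $v_1\rho^h$ is at most $\epsilon_j$, and represent each node by the center of its inner ball. Local smoothness gives Assumption 2 along the path to the optimal item. The inner balls of a level are disjoint and have radius at least a constant times $\epsilon_j$, so the packing condition gives Assumption 3.

For $Q\in\mathcal Q_j$ with $j\ge1$, let $K_Q\ge1$ count the level-$j$ nodes whose parent $u$ satisfies $\Delta(x_u,c)\le30\epsilon_{j-1}$ for all $c\in Q$. Let $N_j$ be the sum of $K_Q$ over the level-$j$ cells that are ever visited. This is a tree version of the zooming number of [3]. With $\bar K=bC_I$,

$$K_Q\le\bar K\epsilon_j^{-d_I},\qquad N_j\le C_c\bar K\,2^{jd}.\tag{3}$$

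**Recommender.** Round $t\le n$ has three stages.

1. Knowing the entire past, the adversary chooses a context $c_t$ and a function $g_t:\mathcal X\to[0,1]$. The distortion is $\zeta_t=\sup_x|g_t(x)-f(x,c_t)|$.
2. The recommender sees $c_t$ and draws $x_t$ using fresh randomness. A reward $y_t\in[0,1]$ with conditional mean $g_t(x_t)$ is generated.
3. The adversary sees $x_t$ and $y_t$, and reports $\tilde y_t\in[0,1]$. The attack is $\alpha_t=|\tilde y_t-y_t|$.

For a set $I$ of rounds, $\zeta(I)$ and $\alpha(I)$ denote the corresponding sums. The totals over all rounds are $Z$ and $A$, and they may be random.

**Definition 1 (Regret).** $R(n)=\sum_{t\le n}\Delta(x_t,c_t)$.

The model of [1] is the case $Z=A=0$. Its regret uses realized rewards, and differs from ours by $O(\sqrt{n\ln n})$ with high probability by Azuma's inequality.

## III. PROPOSED ALGORITHM

### A. ALGORITHM DESCRIPTION

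The inputs are $n\ge2$, $\delta\in(0,1)$ and a budget $B\in[\sqrt{nL},n]$, where $L=\ln(14n^2/\delta)$.

RETREE works in *runs*. A run has a depth $J$, a resolution $r=\epsilon_J$, and weights

$$w_j=\frac14\Big(\frac1J+\frac1{(J-j+1)^2}\Big),\qquad 1\le j\le J,$$

whose sum is less than $1$. The first run uses the largest $J$ with $nr\ge B$. Later runs use smaller depths, so always $J\le\frac12\log_2n\le L$ and $nr\ge B$.

A cell *publishes* a list of nodes and possibly a *champion* item with a *bid*. Initially the list is empty and there is no champion. The exception is the level-0 cell, which permanently publishes the root, with its representative as champion and bid $0$.

**1) Open windows.** Each cell of level $1\le j\le J$ divides its own visits into consecutive *windows*. A window that opens after $s$ visits has length $\ell=\lfloor s/8\rfloor+1$. Its *candidates* are the children of the nodes in the parent cell's list at the time of opening. If there are $K$ candidates, set

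$$p=w_j\min\Big\{1,\ \frac r{\epsilon_j}\Big(1+\frac n{M_jL\ell}\Big)\Big\},\qquad m=\frac{p\ell}K.\tag{4}$$

The window is *idle* if $K=0$ or $m<3L/\epsilon_j^2$. Otherwise it is *active*, and each candidate starts with $\mathrm{sum}(u)=\mathrm{debt}(u)=0$.

**2) Test.** Let $\beta_t^j$ be the highest standing bid among the cells of levels $0,\dots,j$ that contain $c_t$. Draw at most one candidate from the active windows of the cells containing $c_t$, giving each candidate the probability $p/K$ of its window. This is possible because $\sum_jw_j<1$.

If a level-$j$ candidate $u$ is drawn and has not been dropped, recommend $x_u$. Add $\tilde y_t$ to $\mathrm{sum}(u)$ and add $\beta_t^{j-1}-\tilde y_t$ to $\mathrm{debt}(u)$. *Drop* $u$ for the rest of the window if $\mathrm{debt}(u)>6\epsilon_jm$.

**3) Exploit.** If no test takes place, recommend a champion with bid $\beta_t^J$. If its level is $j\ge1$, add $\beta_t^J-\tilde y_t$ to the champion's own debt. *Withdraw* the champion and its bid if this debt exceeds $3\epsilon_j\ell$, where $\ell$ is the length of its cell's current window.

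**4) Publish.** When an active window ends, the cell replaces its list by the candidates that were not dropped. The survivor with the largest sum gives the new champion, with zero debt and bid

$$\min\{1,\mathrm{sum}(u)/m\}-4\epsilon_j.$$

After an idle window, or one with no survivor, the list is empty and there is no champion.

**5) Adjust the resolution.** Let $\Psi$ be the sum of $\epsilon_j\ell$ over the idle windows opened in this run. If $\Psi>nr$ at the end of a round, discard all data and start a run of depth $J-1$. A run of depth $0$ never ends.

### B. ALGORITHM ANALYSIS

The length of a window always means its planned length, even if the window is cut short. We use four immediate facts about the windows of a cell:

- Their lengths are nondecreasing, and the first window is idle.
- A window that opens after $s$ visits has $s<8\ell$ and ends by visit $\frac98s+1$.
- Those opened during the first $N$ visits have total length at most $2N$.
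- There are at most $2+\ln n/\ln(9/8)\le5L$ of them in a run.

We first control all random fluctuations.

**Lemma 1.** *With probability at least $1-\delta$, the following hold at all times.*

*(i) Let $I$ be the elapsed rounds of an active level-$j$ window. For a candidate $u$, let $T_u\subseteq I$ be the rounds at whose start $u$ had not been dropped. Then both*

$$\Big|\mathrm{sum}(u)-\frac m\ell\sum_{t\in T_u}f(x_u,c_t)\Big|\quad\text{and}\quad\Big|\mathrm{debt}(u)-\frac m\ell\sum_{t\in T_u}\big(\beta_t^{j-1}-f(x_u,c_t)\big)\Big|$$

*are at most $\epsilon_jm+\frac m\ell\zeta(I)+\alpha(I)$.*

*(ii) In each level-$j$ window, the sum of $g_t(x_t)-y_t$ over the rounds exploiting the cell's champion is at most $\epsilon_j\ell$ in absolute value.*

*(iii) In each run, the sum of $y_t-g_t(x_t)$ over the tests is at most $nr$. The sum over the tests of $\epsilon_j$, where $j$ is the level tested, is at most $8nr$.*

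*Proof.* Freedman's inequality [14] states that a martingale starting at $0$, with increments bounded by $2$ and predictable variation at most $V$, reaches absolute value $\lambda$ with probability at most $2\exp(-\lambda^2/(2V+4\lambda/3))$. For $\lambda=\epsilon_jV$, $j\ge1$ and $V\ge3L/\epsilon_j^2$, this is at most $2e^{-L}$.

For (i), the candidate $u$ is tested with conditional probability $m/\ell$ in each round of $T_u$. Apply the inequality with $V=m$ to the compensated sums of $y_t$ and of $\beta_t^{j-1}-y_t$ over its tests. Replacing $g_t$ by $f$ costs at most $\frac m\ell\zeta(I)$. Replacing $y_t$ by $\tilde y_t$ costs at most $\alpha(I)$.

For (ii), take $V=\ell$. A champion exists only if the preceding window was active, so $\ell\ge3L/\epsilon_j^2$.

For (iii), equation (4) and the facts above give

$$\sum_{\text{active windows of the run}}\epsilon_jp\ell\ \le\ \sum_jw_jr\Big(2n+\frac n{M_jL}\cdot5LM_j\Big)\le7nr.\tag{5}$$

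The two sums in (iii) therefore have compensators equal to $0$ and at most $7nr$, respectively. By the maximal Azuma–Hoeffding inequality, each exceeds its compensator by $\sqrt{nL}\le nr$ with probability at most $e^{-2L}$.

An active window has $K\le\ell$, so at most $7n^2$ martingales occur in total. Enumerate them in order of creation, condition on the history at creation, and take a union bound. ∎

From now on we work on this event. Fix an initial segment $T$ of a run and ignore all later rounds.

Call a level-$j$ window $I$ *faulty* if

$$\text{it is idle,}\qquad\text{or}\quad\zeta(I)>\epsilon_j\ell,\qquad\text{or}\quad\alpha(I)>\epsilon_jm.\tag{6}$$

We classify visits by induction on the level. All visits to the level-0 cell are *settled*. For any other cell:

- A window is *bad* if it is faulty, or if its first round is unsettled for the parent cell.
- The *unsettled* visits are all those up to the end of the window that follows the last bad window. Later visits are *settled*.
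- The last bad window is *principal* if its first round is settled for the parent cell. A principal window is necessarily faulty.

The unsettled visits of a cell form an initial segment of its visits. Hence a round that is unsettled for a parent lies in a bad window of the child, and is unsettled for the child too. The levels at which round $t$ is settled therefore form an interval $\{0,\dots,j(t)\}$.

Every round of a principal level-$j$ window has $j(t)=j-1$. Consequently, **principal windows are pairwise disjoint, even across levels.**

**Lemma 2.** *At the start of a settled visit to a level-$j$ cell $Q$, the following hold for every $c\in Q$.*

*(a) The published list contains $u_j(c)$.*

*(b) Every listed node $u$ has $\Delta(x_u,c)\le30\epsilon_j$.*

*(c) The cell has a standing champion $\hat x$, whose bid $\beta$ satisfies $f^*(c)-9\epsilon_j\le\beta\le f(\hat x,c)$.*

*Proof.* The claims are immediate for $j=0$. For $j\ge1$, the visit lies in a window $I'$ preceded by a complete window $I$, and neither is bad. All rounds of $I$ are settled for all ancestors of $Q$. By induction, $u_j(c)$ is a candidate in $I$, and

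$$f^*(c_t)-18\epsilon_j\le\beta_t^{j-1}\le f^*(c_t)\qquad(t\in I).\tag{7}$$

Since $I$ is not faulty, the errors in Lemma 1(i) are at most $3\epsilon_jm$.

The representative of $u_j(c)$ has gap at most $3\epsilon_j$ throughout $Q$. By (7), its debt never exceeds $6\epsilon_jm$. This proves (a).

For any survivor $u$, the average of $\beta_t^{j-1}-f(x_u,c_t)$ over $I$ is at most $9\epsilon_j$. By (7), its average gap is at most $27\epsilon_j$, so its gap at $c$ is at most $29\epsilon_j$. This proves (b).

Every survivor satisfies $|\mathrm{sum}(u)/m-f(x_u,c)|\le4\epsilon_j$. Applying this to the champion and to $u_j(c)$ gives the two inequalities in (c). By the upper one and Lemma 1(ii), the champion's debt in $I'$ is at most $\epsilon_j\ell'+\zeta(I')+\alpha(I')$, where $\ell'$ is the length of $I'$. This is at most $3\epsilon_j\ell'$, because $I'$ is not faulty. So the champion is not withdrawn. ∎

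In particular, a principal window of $Q$ has $1\le K\le K_Q$ candidates.

Let $U_j$ be the number of rounds of $T$ that are unsettled at level $j$, and put

$$\Phi=\sum_{j=1}^J\epsilon_jU_j,\qquad\Lambda=\frac Lr\sum_{j=1}^J\frac{N_j}{w_j}.$$

Let $\Xi$ be the sum of $\epsilon_j\ell$ over the active principal windows with $\alpha(I)>\epsilon_jm$. Evaluate $\Psi$ at the end of $T$. The next lemma bounds the cost of recovering from errors.

**Lemma 3.** *We have*

$$\Phi\le42\Psi+33\big(\zeta(T)+\Xi\big),\qquad\Psi\le216\Lambda+66\big(\zeta(T)+\Xi\big).$$

*Proof.* Suppose that the last bad window of a visited cell $Q$ opens after $s$ visits. Then $Q$ has at most $\frac98(\frac98s+1)+1\le\frac43s+3$ unsettled visits. If the window is principal, we use $s<8\ell$. Otherwise, those first $s$ visits are all unsettled for the parent.

Let $P_j$ be the total length of the principal level-$j$ windows, and let $M_j'$ be the number of level-$j$ cells visited in $T$. Summing over cells gives

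$$U_j\le\tfrac43U_{j-1}+11P_j+3M_j',\qquad U_0=0.$$

Multiply by $\epsilon_j=\epsilon_{j-1}/2$ and sum over $j$. The first term on the right contributes at most $\frac23\Phi$, so

$$\Phi\le33\sum_j\epsilon_jP_j+9\sum_j\epsilon_jM_j'.\tag{8}$$

We split the principal windows according to (6). Those with $\zeta(I)>\epsilon_j\ell$ contribute at most $\zeta(T)$ to $\sum_j\epsilon_jP_j$, by disjointness. The other active ones contribute at most $\Xi$, and the idle ones at most $\Psi$. Also $\sum_j\epsilon_jM_j'\le\Psi$, since first windows are idle. This proves the first inequality.

For the second, an idle principal window has $p\ell<3LK_Q/\epsilon_j^2$ and $p\ge w_jr/\epsilon_j$. Thus $\epsilon_j\ell\le3LK_Q/(w_jr)$. Each cell has at most one principal window, so these windows contribute at most $3\Lambda$. Since $\sum_j\epsilon_jM_j'\le\Lambda$, inequality (8) gives $\Phi\le108\Lambda+33(\zeta(T)+\Xi)$. Finally, every idle window opens at an unsettled visit, so $\Psi\le2\Phi$. ∎

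**Lemma 4.** *The regret in $T$ is at most $203nr+28\Phi+\zeta(T)+\alpha(T)$.*

*Proof.* Put $\pi_t=\beta_t^{j-1}$ in a level-$j$ test, and $\pi_t=\beta_t^J$ otherwise. We use the decomposition

$$\Delta(x_t,c_t)=\big(f^*(c_t)-\pi_t\big)+\big(\pi_t-f(x_t,c_t)\big).$$

By Lemma 2(c), the first term is at most $9\epsilon_{j(t)}$ in an exploitation round. It is at most $9\epsilon_{j(t)}+18\epsilon_j$ in a level-$j$ test. A round with $j(t)<J$ is unsettled at level $j(t)+1$, so $\sum_t\epsilon_{j(t)}\le nr+2\Phi$. By Lemma 1(iii), the first terms sum to at most $153nr+18\Phi$.

The second term is nonpositive when a champion is exploited at a settled visit to its cell. In all other rounds, bound it by

$$(\pi_t-\tilde y_t)+(y_t-g_t(x_t))+\zeta_t+\alpha_t.$$

A candidate's debt never exceeds $6\epsilon_jm+1\le7\epsilon_jm$. By (5) and Lemma 1(iii), the two bracketed terms sum to at most $50nr$ over the tests.

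Over the exploitations of one champion, they sum to at most $3\epsilon_j\ell+1+\epsilon_j\ell\le5\epsilon_j\ell$, by Lemma 1(ii). The unsettled level-$j$ windows have total length at most $2U_j$, so they contribute at most $10\Phi$ in all. Adding the bounds proves the lemma. ∎

It remains to bound $\Xi$. This is where the two regimes of (2) arise.

**Lemma 5.** *Let $a=AL^2/B\le1$. For any choice of one initial segment from each run, the sum of their quantities $\Xi$ is $O(B+na^\gamma)$. The constant depends only on $\bar K,C_c,d_C,d_I$.*

*Proof.* We may assume $A>0$. The windows counted are disjoint, so their values $\alpha(I)$ sum to at most $A$. By (3), (4) and $w_j\ge1/(4L)$, each of them satisfies

$$\min\Big\{\epsilon_j\ell,\ r\ell+\frac{nr}{M_jL}\Big\}<4L\bar K\epsilon_j^{-d_I}\alpha(I).\tag{9}$$

The minimum is at least $r\ell\ge B\ell/n$. Hence

$$\epsilon_j\ell\le4\bar K\epsilon_j^{1-d_I}\,\frac{nL\,\alpha(I)}B.\tag{10}$$

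*Case $d_I\ge1$.* The windows of one level have total length at most $2n$. Those with $\epsilon_j\le a^{1/d_I}$ therefore contribute at most $4na^{1/d_I}$. By (10), the others contribute at most $4\bar Ka^{(1-d_I)/d_I}\cdot na=4\bar Kna^{1/d_I}$.

*Case $d_I<1$.* Put $\epsilon_*=(4\bar KC_ca)^{1/d}$. By (10), the windows with $\epsilon_j\le\epsilon_*$ contribute at most $4\bar K\epsilon_*^{1-d_I}na=O(na^{(d_C+1)/d})$. If $\epsilon_j>\epsilon_*$, then

$$\frac{nr}{M_jL}\ge\frac{B\epsilon_j^{d_C}}{C_cL}>4L\bar K\epsilon_j^{-d_I}A.$$

So the minimum in (9) must be $\epsilon_j\ell$. These windows contribute at most $4L\bar K\epsilon_*^{-d_I}A=O(Ba^{1-d_I/d})=O(B)$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold with $d>0$, and let $\sqrt{nL}\le B\le n$. Against any adversary, the following holds with probability at least $1-\delta$. For all $z>0$ and $C_z$ such that $N_j\le C_z2^{jz}$ for every $j\ge1$, RETREE satisfies*

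$$\boxed{R(n)\le c_0Z+c_1\Big(n^{\frac{z+1}{z+2}}L^{\frac1{z+2}}+B+n\Big(\frac{AL^2}B\Big)^{\gamma}\Big).}$$

*Here $c_0$ is absolute, and $c_1$ depends only on $b,C_c,C_I,d_C,d_I,z,C_z$. The choice $z=d$, $C_z=C_c\bar K$ is always admissible.*

*Proof.* If $AL^2>B$, the claim follows from $R(n)\le n$. Otherwise $A\le B$ and Lemma 5 applies. Write $\bar\Xi$ for its bound.

For each run, take $T$ to be the run without its last round. Then $\Psi\le nr$. By Lemmas 3 and 4, the regret of the run is at most an absolute constant times $nr+\zeta(T)+\alpha(T)+\Xi$. The resolution doubles from run to run, so

$$R(n)=O\big(nr_{\rm last}+Z+A+\bar\Xi\big)\tag{11}$$

with an absolute constant.

If there is only one run, then $nr_{\rm last}<2B$. Otherwise, apply Lemma 3 to the whole of the preceding run, whose resolution is $r=r_{\rm last}/2$. This gives

$$nr<216\Lambda+66(Z+\bar\Xi).$$

Since $z>0$,

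$$\Lambda\le\frac{4LC_z}r\sum_{j=1}^J2^{jz}(J-j+1)^2\le c_2Lr^{-z-1},$$

where $c_2$ depends only on $z$ and $C_z$. Hence either $r\le(432c_2L/n)^{1/(z+2)}$ or $nr\le132(Z+\bar\Xi)$. Substituting in (11) completes the proof. ∎

Taking $\delta=n^{-2}$, we note three consequences.

- **No tuning.** With $B=\sqrt{nL}$ and no attack, the regret is (1) plus $O(Z)$, with the same logarithmic factor as in (1).
- **Attacks tolerated at the rate (1).** With $B=n^{\frac{d+1}{d+2}}L^{\frac1{d+2}}$, the bound (1) holds whenever $Z\le B$ and $A\le B(B/n)^{1/\gamma}/L^2$. For $d_I\ge1$, this permits $n^{\frac{d_C+1}{d+2}}/L^2$ falsified responses.
- **Approximate smoothness.** The actual means $g_t$ need not be smooth. It suffices that they are within total distance $Z$ of some $f$ satisfying the assumptions. Measuring regret with $g_t$ changes it by at most $2Z$.

## IV. OPTIMALITY AND COMPARISON

### A. LOWER BOUNDS

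Let $\mathcal C=[0,1]^{d_C}$ with the maximum norm. For $d_I>0$, let $\mathcal X=\{0,1\}^{\mathbb N}$, where two sequences whose longest common prefix has length $h$ are at distance $2^{-h/d_I}$. For $d_I=0$, let $\mathcal X$ consist of two points at distance $1$.

Let $\mathcal F$ be the class of functions $f$ that are 1-Lipschitz in each argument, with Bernoulli rewards. Dyadic cubes and the prefix tree satisfy Assumptions 1–3 uniformly over $\mathcal F$.

**Theorem 2.** *Let $d>0$. There is $c_3>0$, depending only on $d_C$ and $d_I$, such that the following hold for every algorithm.*

*(a) On some uncorrupted instance in $\mathcal F$, $\mathbb ER(n)\ge\frac1{32}n^{\frac{d+1}{d+2}}$.*

*(b) For $1\le S\le n$, distortion at most $S$ can force $\mathbb ER(n)\ge S/8$ on some instance in $\mathcal F$. So can attack at most $S$.*

*(c) Suppose that $\mathbb ER(n)\le B$ on all uncorrupted instances in $\mathcal F$, and let $1\le A\le B$. Then on some instance in $\mathcal F$, with no distortion and attack at most $A$,*
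$$\mathbb ER(n)\ge c_3\,n(A/B)^\gamma-A.$$

*Proof.* Fix $0<\eta\le1/4$. Split $\mathcal X$ by prefixes into $K\ge\max\{2,(2\eta)^{-d_I}\}$ blocks at mutual distance at least $2\eta$. Take a $2\eta$-separated grid of $M$ contexts, with $(2\eta)^{-d_C}\le M\le\eta^{-d_C}$.

Any table of values in $[\frac12-\eta,\frac12+\eta]$, indexed by blocks and grid points, extends to a member of $\mathcal F$. Indeed, extend each block's values to a 1-Lipschitz function of the context, and clip it to this interval.

(a) We follow the standard argument of [2], [10]. Take $\eta=\frac18n^{-1/(d+2)}$ and present the grid points cyclically. Each appears $n'\le n/M+1\le K/(32\eta^2)$ times. Independently at each point, give a uniformly random block the value $\frac12+\eta$, and give the other blocks $\frac12$.

Fix a point and the table at all other points. Let $n_k$ be the expected number of selections of block $k$ at this point when no block is raised there. Raising block $k$ gives relative entropy at most $4\eta^2n_k$. By Pinsker's inequality, that block is then selected at most $n_k+n'\eta\sqrt{2n_k}$ times in expectation. The average over $k$ is at most

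$$n'/K+n'\eta\sqrt{2n'/K}\le3n'/4.$$

Summing over the points, the average regret is at least $n\eta/4$.

(b) Take $\eta=\frac14$ and a constant context. Consider two tables, each with one block of value $\frac34$ and all others of value $\frac14$, where the good blocks differ. Either kind of adversary can make the first $\lfloor S\rfloor$ observations zero. The expected regrets under the two tables then sum to at least $\lfloor S\rfloor/2\ge S/4$.

(c) Set

$$(\eta,M')=\begin{cases}\big(\tfrac14(A/(16B))^{1/d_I},\ 1\big),& d_I\ge1,\\[2pt] \big(\tfrac14(A/(16B))^{1/d},\ M\big),& d_I<1.\end{cases}$$

In both cases $KM'\ge16B/A$, and $\eta/M'$ is at least a constant times $(A/B)^\gamma$. Present $M'$ grid points cyclically.

In the reference instance, one block has value $\frac12$ everywhere, and the others have value $\frac12-\eta$. There are at least $KM'/2$ pairs consisting of a suboptimal block and a presented point. The regret is at most $B$, so the number $N$ of selections of some such pair satisfies

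$$\eta\,\mathbb E_0N\le\frac{2B}{KM'}\le\frac A8.$$

Raise the value of this pair to $\frac12+\eta$. Whenever it is selected and yields reward $1$, let the attacker report $0$ with probability $2\eta/(\frac12+\eta)$. With no budget limit, the observations then have exactly the reference law, and the expected number of changes is $2\eta\,\mathbb E_0N\le A/4$.

Now stop the attacker after $\lfloor A\rfloor$ changes. By Markov's inequality, the limited and unlimited processes coincide with probability at least $3/4$. On this event the regret is at least $\eta(\lfloor n/M'\rfloor-N)$, and it is nonnegative otherwise. Therefore

$$\mathbb ER(n)\ge\tfrac34\eta\lfloor n/M'\rfloor-A/8\ge\tfrac34\,n\eta/M'-A.\qquad∎$$

**Corollary 1.** *Let $d>0$, and let $1\le Z,A\le n$ be deterministic upper bounds on the two totals. Up to constants and powers of $\ln n$, the minimax expected regret over $\mathcal F$ is*

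$$n^{\frac{d+1}{d+2}}+Z+\begin{cases}n^{\frac{d_I}{d_I+1}}A^{\frac1{d_I+1}},& d_I\ge1,\\[4pt] n^{\frac{d_C+d_I}{2d_C+d_I+1}}A^{\frac{d_C+1}{2d_C+d_I+1}},& d_I<1.\end{cases}$$

*It is attained without knowledge of $Z$.*

*Proof.* The last term equals $n^{1/(1+\gamma)}A^{\gamma/(1+\gamma)}$. For the upper bound, apply Theorem 1 with $\delta=n^{-2}$ and

$$B=\max\big\{\sqrt{nL},\ n^{1/(1+\gamma)}(AL^2)^{\gamma/(1+\gamma)}\big\}.$$

If this exceeds $n$, the bound is trivial.

For the lower bound, Theorem 2(a) and (b) give the first two terms. Let $B$ be eight times an algorithm's worst-case expected regret. Then $B\ge A$ by (b), and (c) gives $2B\ge c_3n(A/B)^\gamma$. Solving for $B$ gives the last term. ∎

### B. REGRET, TIME COMPLEXITY AND SPACE COMPLEXITY

Table 1 compares the guarantees. Logarithms are omitted, $F_z=n^{(z+1)/(z+2)}$, and $z$ denotes each paper's zooming exponent.

**TABLE 1: Theoretical comparison**

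| Algorithm | Contexts | Budgets known | Regret |
|---|---|---|---|
| ETDC [1] | Yes | Requires $Z=A=0$ | $F_d$ |
| Contextual zooming [3] | Yes | Requires $Z=A=0$ | $F_z$ |
| Robust zooming [12] | No | Yes | $F_z+C^{\frac1{z+1}}n^{\frac z{z+1}}$, with $C=Z$ or $A$ |
| RMEL [12] | No | No; requires $A=0$ | $(1+Z^{\frac1{z+2}})F_z$ |
| RETREE | Yes | No | $F_z+Z+B+n(A/B)^\gamma$ |

RETREE visits $O(\ln n)$ cells per round. When a cell publishes, it stores the children of its survivors once, and later windows refer to that list. Counters are allocated only in active windows, where $K\le\ell$. For fixed $b$ and unit-cost navigation of the two trees, total time and space are therefore $O(n\ln n)$. The costs reported for ETDC are $O(n^2)$ time and $O(n)$ space. We have not optimized constants, and we report no experiments.

## V. CONCLUSION

The regret bound of [1] remains attainable when feedback is unreliable. Under the same smoothness assumptions, distortion costs only a constant times its total size. Targeted attacks obey a trade-off whose exponent changes form at $d_I=1$. Matching lower bounds show that both effects are unavoidable in the worst case. The exact logarithmic factor in the attack term remains open.
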